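# Confidence regions for excursion sets under exchangeable or symmetric noise, without a central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence regions for the excursion set of a regression coefficient are usually justified by a Gaussian approximation. With $n$ replicates on $L$ locations, such approximations can fail once $\log L$ is of order $n^{1/3}$. We show that none is needed if the residuals are permuted or sign-flipped and the model is refitted. We assume that the leverages are $O(1/n)$ and that the noise is either symmetric, or exchangeable with an intercept among the nuisance regressors. Under a condition that keeps a few replicates from dominating, the undercoverage is bounded, up to a logarithmic factor, by the expected largest correlation between noise and design. This holds for any spatial dependence. For i.i.d. noise fields with sub-Gaussian marginals the regions are asymptotically valid when $\log L=o(n)$. For the underlying confidence band this range is sharp, and for Gaussian noise its coverage is asymptotically exact throughout the range.

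## 1 Introduction

The question studied here arises from a climate analysis. Sommerfeld, Sain and Schwartzman (2015), henceforth SSS, located the parts of North America whose seasonal mean temperature is projected to rise by more than $2^\circ$C. They had $n=58$ temperature fields on $L=9051$ grid points, and they calibrated their confidence regions by resampling regression residuals. As they point out, the spatial covariance cannot be estimated well from so few fields. They appeal instead to Gaussian approximation of maxima, which needs $\log L$ to be small compared with a fractional power of $n$. In their data, however, $\log L\approx 9.1$ exceeds even $\sqrt n\approx 7.6$. How many replicates does a residual bootstrap really need?

In general, let $b_1(s)$, $s\in S$, be a coefficient in a linear model fitted at each location, and let $A_c=\{s:b_1(s)\ge c\}$. Coverage Probability Excursion (CoPE) sets are random sets for which
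$$\hat A_c^+\subset A_c\subset \hat A_c^- \tag{1}$$
holds with a prescribed probability. They are obtained from a bound on the supremum of the studentized estimation error near the contour of $A_c$.

We analyze the bound obtained by permuting or sign-flipping the residual fields and recomputing the whole $t$-statistic. For exchangeable or symmetric noise, and under mild balance conditions, we prove that **a uniform law of large numbers can replace the central limit theorem**. For i.i.d. noise with sub-Gaussian marginals, $\log L=o(n)$ is enough. The method undercovers when $\log L$ is proportional to $n$, and we compute its limiting coverage there for Gaussian white noise. For the same noise, the Gaussian multipliers of SSS already undercover when $\log L$ is proportional to $\sqrt n$. The permutation result requires no symmetry and covers the design of the climate study.

Earlier work falls into two groups. The first compares the estimator and its bootstrap version with a Gaussian field. On a fixed domain, a bootstrap central limit theorem essentially requires the ordinary one (Giné and Zinn, 1990). On a growing grid, Chernozhukov, Chetverikov and Kato (2013) need $\log^7L=o(n)$. Chernozhukov et al. (2026) and Lopes and Masini (2026) have recently reached rates near $n^{-1/2}$ for arbitrary covariance, and Koike (2024) gives second-order expansions. For skewed noise, though, the error of the Gaussian approximation can be of order $(\log^3L/n)^{1/2}$ (Fang and Koike, 2021). No refinement of that approximation can therefore reach our range.

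The second group uses invariance. Residual permutation is due to Freedman and Lane (1983) and ter Braak (1992), and is standard in brain imaging (Winkler et al., 2014). Bowring et al. (2019) use studentized sign flips for CoPE sets, and Langsrud (2005) uses rotations. The classical validity results concern a single response (Anderson and Robinson, 2001; DiCiccio and Romano, 2017). Lei and Bickel (2021) obtain an exact test for a single response by changing the statistic. Arlot, Blanchard and Roquain (2010) and Zinovev (2026) construct finite-sample thresholds for a mean vector from sign-flipped residuals. The idea of comparing resampled residuals with resampled noise appears in Arlot et al. and in Toulis (2019). The resampling schemes below are thus not new. What is new, to our knowledge, is a dimension-free guarantee for the ordinary maximum $t$-statistic with nuisance regressors and an uncorrected threshold, together with its sharp range.

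#### Outline of the paper

Section 2 describes the bootstrap and states the finite-sample bound. Section 3 derives asymptotic coverage probabilities and gives an algorithm for CoPE sets. Section 4 shows by examples that the ranges cannot be enlarged, and Section 5 returns to the climate design. The proofs are collected in the appendix.

## 2 Error control for suprema: the refitted bootstrap

Let $S$ be a compact metric space, possibly a finite grid. We consider the model
$$Y(s)=Xb(s)+\epsilon(s),\qquad s\in S,$$
where $X$ is a fixed $n\times p$ matrix of rank $p<n$, and $b$ and $\epsilon=(\epsilon_1,\dots,\epsilon_n)^T$ are continuous in $s$. Let $\hat b$ be the least squares estimator and $R=Y-X\hat b$ the residual field. Writing $|\cdot|$ for the Euclidean norm, put
$$\hat\sigma^2(s)=\frac{|R(s)|^2}{n},\qquad \pi_n=[(X^TX)^{-1}]_{11},\qquad T(s)=\frac{\hat b_1(s)-b_1(s)}{\pi_n^{1/2}\hat\sigma(s)}.$$
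A ratio with denominator zero is given absolute value $\infty$.

**Assumption 1.** The fields $g\epsilon(\cdot)$ and $\epsilon(\cdot)$ have the same law for all $g\in\mathcal G$, where one of the following holds.

- **(P)** $\mathcal G$ is the group of permutation matrices, and one of the columns $2,\dots,p$ of $X$ is constant.
- **(S)** $\mathcal G$ is the group of diagonal matrices with diagonal entries $\pm1$.
- **(O)** $\mathcal G$ is the orthogonal group.

The invariance in (P) holds for i.i.d. noise fields of any law. Case (S) covers independent symmetric fields, which may have different laws. Case (O) covers i.i.d. centered Gaussian fields.

The *refitted bootstrap* draws $g$ uniformly from $\mathcal G$, fits the model to the response $gR(s)$, and forms
$$T^*(s)=\frac{\hat b_1^*(s)}{\pi_n^{1/2}\hat\sigma^*(s)}$$
from that fit. For a closed set $B\subset S$, let $\hat a_\alpha(B)$ be the smallest $a$ with $P[\sup_B|T^*|\le a\mid Y]\ge1-\alpha$. A supremum over the empty set is zero. We study the coverage probability
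$$\mathcal C_\alpha(B)=P\Big[\sup_B|T|\le\hat a_\alpha(B)\Big].$$

**Definition 1.**

(a) Let $V=\mathbf 1^\perp$ in case (P) and $V=\mathbb R^n$ otherwise. Let $P_V$ and $H$ be the orthogonal projections onto $V$ and onto $V\cap\operatorname{col}(X)$. Put
$$h=\max_iH_{ii},\qquad w=\pi_n^{-1/2}X(X^TX)^{-1}e_1 .$$
Then $|w|=1$, $Hw=w$ and $\hat b_1-b_1=\pi_n^{1/2}\langle w,\epsilon\rangle$. Note that $nh\ge\operatorname{rank}H\ge1$.

(b) The *normalized noise* is $u(s)=P_V\epsilon(s)/|P_V\epsilon(s)|$, with $u(s)=0$ if $P_V\epsilon(s)=0$. For $0<\kappa\le1$ put
$$\vartheta=E\sup_{s\in S}|Hu(s)|,\qquad \delta(\kappa)=P\Big[\inf_{s\in S}\sum_{i=1}^n|w_iu_i(s)|<\kappa\Big].$$

The number $|Hu(s)|$ is the multiple correlation between the noise at $s$ and the design, so $\vartheta\to0$ is a uniform law of large numbers. In a one-sample or balanced two-sample design, $\sum_i|w_iu_i(s)|$ is the ratio of the mean absolute value to the root mean square of the entries of $P_V\epsilon(s)$. It is small only if a small fraction of the replicates dominates.

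**Theorem 1.** *There is a universal constant $C$ with the following property. Suppose that Assumption 1 holds, and that $\kappa\in(0,1]$ and $\eta\in(0,1/2]$ satisfy $nh\,\vartheta\le\kappa^2\eta$. Then, for every $\alpha\in(0,1)$ and every closed $B\subset S$,*
$$\mathcal C_\alpha(B)\ \ge\ 1-\alpha-\delta(\kappa)-C\eta\log(1/\eta).$$

The domain and the spatial dependence enter only through $\vartheta$ and $\delta(\kappa)$.

The proof starts from the fact that resampling the noise itself would give a valid threshold. The residuals are the noise with a few directions removed. Somewhere in a large domain, this removal can change the statistic by much more than the fluctuation of its supremum, so a uniform comparison is too crude. A lower bound for a supremum, however, needs only one location. We use the maximizer of the resampled noise statistic, which is independent of the removed directions. There the change is only of order $h\sqrt n$.

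It remains to show that the supremum is unlikely to fall into an interval of that length. We prove this by applying one random reflection from $\mathcal G$ (Lemma 3). For maxima of linear forms in random signs, inequalities of this kind are due to Kane (2014) and O'Donnell, Servedio and Tan (2019). A resampling bound for sums appears in arXiv:2612.19649, Lemma 3.1. Our version applies to $t$-statistics, conditionally on the orbit of the noise.

The argument also covers the Freedman–Lane test.

**Corollary 1.** *Compute $\hat a_\alpha(S)$ with $R$ replaced by the residuals of the model without the first column. Reject $b_1(s)=0$ wherever $|\hat b_1(s)|/(\pi_n^{1/2}\hat\sigma(s))>\hat a_\alpha(S)$. Under the conditions of Theorem 1, for every $b$, the probability of any false rejection is at most $\alpha+\delta(\kappa)+C\eta\log(1/\eta)$.*

## 3 CoPE sets for general linear models

### 3.1 Asymptotic coverage probabilities

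We now let $n\to\infty$ with $\alpha$ fixed. The design, the domain and the law of the noise may depend on $n$.

**Assumption 2.** Assumption 1 holds, and

(a) $nh\le\bar h$ for a constant $\bar h$;

(b) $\delta(\kappa)\to0$ for some fixed $\kappa>0$;

(c) $\vartheta\to0$.

The next result gives two settings in which (b) and (c) hold.

**Proposition 1.** *Suppose that Assumptions 1 and 2(a) hold, and that the fields $\epsilon_i$ are i.i.d. and centered, with variance $\sigma^2(s)\in(0,\infty)$.*

*(a) Let $S$ have $L\ge2$ points, and let $E\exp\{\epsilon_1(s)^2/(A\sigma^2(s))\}\le2$ for all $s$ and a constant $A$. Then there are $\kappa$ and $C$, depending only on $A$ and $\bar h$, such that*
$$\vartheta+\delta(\kappa)\le C\sqrt{(\log L)/n}.$$
*In particular, Assumption 2 holds if $\log L=o(n)$.*

*(b) If $S$ and the law of $\epsilon_1$ are fixed and $E\sup_S\epsilon_1^2<\infty$, then Assumption 2 holds.*

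Part (a) restricts only the marginal laws. Part (b) has no increment condition, and includes continuous fields for which the central limit theorem fails (Strassen and Dudley, 1969).

Let $a^\circ_\alpha(B)$ be the oracle threshold obtained by resampling $\epsilon$ in place of $R$.

**Theorem 2.** *Under Assumption 2, the following holds for every sequence of nonempty closed sets $B\subset S$.*

*(a) We have $\liminf\mathcal C_\alpha(B)\ge1-\alpha$. Moreover, there are $\eta_n\to0$ such that, with probability tending to one,*
$$\hat a_\alpha(B)\le(1+\eta_n)\,a^\circ_{\alpha-\eta_n}(B)+\eta_n .$$

*(b) If $\vartheta=o(n^{-1/4})$, then $\mathcal C_\alpha(B)\to1-\alpha$.*

*(c) If the $\epsilon_i$ are i.i.d. centered Gaussian fields, then $\mathcal C_\alpha(B)\to1-\alpha$ in each of the cases (P), (S) and (O).*

In the setting of Proposition 1(a), the bootstrap is therefore valid for $\log L=o(n)$. It is asymptotically exact for $\log L=o(\sqrt n)$, and for all $\log L=o(n)$ if the noise is Gaussian.

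### 3.2 Algorithm

The contour of $A_c$ is unknown, so we calibrate on an estimated neighborhood of it. This two-step device follows Romano, Shaikh and Wolf (2014); see also Telschow, Ren and Schwartzman (2023).

**Algorithm 1.** Choose a level $c$, an error probability $\alpha$ and a small $\alpha_0\in(0,1)$.

(a) Fit the model and compute $\hat b_1$, $R$ and $\hat\sigma$.

(b) Compute $\hat a_{\alpha_0}(S)$ and set
$$\hat B=\{s:|\hat b_1(s)-c|\le3\hat a_{\alpha_0}(S)\,\pi_n^{1/2}\hat\sigma(s)\}.$$

(c) Compute $a=\hat a_\alpha(\hat B)$ and return
$$\hat A_c^\pm=\{s:\hat b_1(s)-c\ge\pm a\,\pi_n^{1/2}\hat\sigma(s)\}.$$

**Corollary 2.** *Under the conditions of Theorem 1, for every continuous $b$ and every $c$, the sets of Algorithm 1 satisfy (1) with probability at least*
$$1-\alpha-\alpha_0-2\delta(\kappa)-C\eta\log(1/\eta).$$

No regularity of the contour is required.

## 4 Examples

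We use the simplest designs, with $n$ even: $X=\mathbf 1$ in cases (S) and (O), and two groups of size $n/2$ in case (P). Then $H=ww^T$ and $nh=1$. By *white noise* we mean that $S$ has $L$ points and that the $\epsilon_i(s)$ are independent standard normal variables.

**Theorem 3.** *Let $\rho\in(0,\infty)$.*

*(a) Let $\tilde a$ be the threshold of SSS, that is, the conditional $(1-\alpha)$-quantile of $\max_S|n^{-1/2}\sum_i\xi_iR_i/\hat\sigma|$ with i.i.d. standard normal $\xi_i$. For white noise with $(\log L)/\sqrt n\to\rho$,*
$$\limsup P\big[\max_S|T|\le\tilde a\big]\le(1-\alpha)^{\exp(\rho^2)}.$$

*(b) For white noise with $(\log L)/n\to\rho$, each of the three schemes has $\mathcal C_\alpha(S)\to e^{-\lambda_\rho}$, where $\lambda_\rho$ solves*
$$Ee^{-\lambda_\rho\Xi}=1-\alpha,\qquad \Xi=\exp\{\rho-(e^{2\rho}-1)\xi^2/2\},\quad \xi\sim N(0,1).$$
*This limit is less than $1-\alpha$, and it tends to zero as $\rho\to\infty$.*

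*(c) Let $l=l_n$ be integers with $l/\sqrt n\to\infty$ and $l/n\to0$. There are independent symmetric fields that satisfy Assumption 2 in case (S), with $\vartheta\asymp\sqrt{l/n}$ and $\mathcal C_\alpha(S)\to1$.*

*(d) Let the $\epsilon_i(s)$ be i.i.d. over $i$ and $s$, with a fixed centered two-point law of positive skewness. If $\log L\sim n^\beta$ with $1/3<\beta<1$, then sign flips with $X=\mathbf 1$ give $\mathcal C_\alpha(S)\to0$.*

By (b), the conditions $\vartheta\to0$ and $\log L=o(n)$ cannot be weakened. By (c), the exponent $1/4$ in Theorem 2(b) is sharp. Part (d) is an instance of the known effect of skewness on $t$-statistics (Liu and Shao, 2014). It shows that symmetry cannot be dropped in case (S), and our guarantees do not cover the mean of a single skewed sample.

## 5 Application to the climate design

SSS compare two periods of $n/2$ equally spaced years. Their design contains the period indicator, whose coefficient is $b_1$, an intercept, and a centered linear trend for each period. Their noise fields are i.i.d., so case (P) applies.

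Here $w_i=\pm n^{-1/2}$. With $N=n/2$, a trend contributes at most $3(N-1)/(N(N+1))<6/n$ to a leverage. Hence $nh\le7$.

By Proposition 1 and Corollary 2, Algorithm 1 with permutations has asymptotic coverage at least $1-\alpha-\alpha_0$ in two situations. The first is a grid with $\log L=o(n)$ and uniformly sub-Gaussian standardized marginals. The second is a fixed continuous noise field with positive variance and square-integrable supremum. Skewness and nonstationarity are allowed in both. We have not optimized the constants, and the bound is not numerically informative at $n=58$.

## A Proofs

Let $d=\dim V$, and let $g$ and $\Gamma$ be uniform on $\mathcal G$, independent of each other and of the noise. Put $Q=gHg^T$. For $x\in V$ and $K\subset V$ define
$$t(x)=\frac{\langle w,x\rangle}{|(I-H)x|},\qquad M(K)=\sup_{x\in K}|t(x)|,$$
and let $K_B=\{\pm u(s):s\in B\}$. Since $R=(I-H)P_V\epsilon$ and $g(I-H)=(I-Q)g$,
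$$\sup_B|T|=\sqrt n\,M(K_B),\qquad \sup_B|T^*|=\sqrt n\,M\big((I-Q)gK_B\big). \tag{2}$$

In the lemmas, $K$ is a fixed nonempty compact symmetric subset of the unit sphere of $V$. We call $K$ *regular* if
$$\sum_i|w_ix_i|\ge\kappa\quad\text{and}\quad|Hx|\le\kappa/16\qquad\text{for all }x\in K.$$
In that case $|(I-H)x|\ge0.99$ on $K$, and $M(K)<1$. Put
$$\vartheta_K=E\max_{x\in\Gamma K}|Hx|,\qquad \delta_K=P[\Gamma K\text{ is not regular}].$$
Both quantities increase with $K$.

The event that $u$ vanishes somewhere is invariant under $\mathcal G$ and is counted in $\delta(\kappa)$. On it we set $\delta_{K_S}=1$ and $\vartheta_{K_S}=0$, which makes the conditional coverage bounds below trivial. Off this event, $K_B$ is compact. Assumption 1 and Markov's inequality give
$$E\vartheta_{K_S}\le\vartheta,\qquad E\delta_{K_S}\le\delta(\kappa)+16\vartheta/\kappa. \tag{3}$$

**Lemma 1.** *For $x\in V$ with $|x|\le1$ and $y>0$, we have $P[|Qx|^2>hy]\le Ce^{-y/C}$.*

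*Proof.* We have $|Qx|=|Hg^Tx|$, and the columns $H_i$ of $H$ have norm at most $\sqrt h$.

In case (S), $|Qx|=|\sum_ig_{ii}x_iH_i|$ has mean square at most $h$. Changing the $i$th sign changes it by at most $2|x_i|\sqrt h$, so Azuma's inequality gives the claim.

In case (P), $|Qx|=|\sum_ix_iH_{\pi(i)}|$ for a uniform permutation $\pi$. Its mean square is $|x|^2\operatorname{rank}(H)/(n-1)\le2h$. Reveal the values $\pi(i)$ in order of decreasing $|x_i|$. Exchanging $\pi(i)$ with a later value changes $|Qx|$ by at most $4|x_i|\sqrt h$. This bounds the martingale differences, and Azuma's inequality applies again.

In case (O), the mean square is at most $\operatorname{rank}(H)/n\le h$. The claim follows from concentration of Lipschitz functions on the sphere, since $h\ge1/n$. ∎

**Lemma 2.** *If $K$ is regular and $0<\eta\le1/2$, then*
$$P\big[M((I-Q)K)<M(K)-Ch\log(1/\eta)\big]\le\eta^2 .$$

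*Proof.* Choose $x\in K$ with $t(x)=M(K)$, and put $y=(I-Q)x$ and $r=|(I-H)x|$. Then
$$\langle w,y\rangle\ge\langle w,x\rangle-|Qw||Qx|.$$
Also $|y|^2=1-|Qx|^2$ and $|Hy|^2\ge|Hx|^2-2|QHx||Qx|$. Hence
$$|(I-H)y|^2\le r^2-|Qx|^2+2|QHx||Qx|\le r^2+|QHx|^2 .$$
Using $r\ge0.99$ and $0\le t(x)\le1$, we obtain
$$|t(y)|\ge t(x)\Big(1-\frac{|QHx|^2}{2r^2}\Big)-\frac{|Qw||Qx|}{r}\ge M(K)-|QHx|^2-|Qw|^2-|Qx|^2 .$$
Apply Lemma 1 to the three fixed vectors $Hx$, $w$ and $x$. ∎

**Lemma 3.** *For every $K$ and every closed interval $J$ of length $\ell$,*
$$P[\Gamma K\text{ is regular},\ M(\Gamma K)\in J]\le\frac{23\,\vartheta_K}{\kappa}\Big(1+\frac{8n\ell}{\kappa}\Big).$$

*Proof.* **Step 1: a random reflection.** Let $\omega$ be a random unit vector, independent of $\Gamma$. It is uniform on $\{e_i\}$ in case (S), on $\{(e_i-e_j)/\sqrt2:i\ne j\}$ in case (P), and on the sphere in case (O). Then $\gamma=I-2\omega\omega^T$ belongs to $\mathcal G$, and $E\omega\omega^T=P_V/d$. For unit vectors $x\in V$ we claim that
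$$d\,E|\langle\omega,w\rangle\langle\omega,x\rangle|\ge\tfrac12\Big(\sum_i|w_ix_i|-|Hx|\Big). \tag{4}$$
In case (S) the left side equals $\sum_i|w_ix_i|$. In case (O) it equals $E|\xi\xi'|$ for jointly normal standard variables $\xi,\xi'$. This is at least $2/\pi$, while the right side is at most $1/2$. In case (P), both $w$ and $x$ sum to zero, so the left side is
$$\frac1{2n}\sum_{i,j}|(w_i-w_j)(x_i-x_j)|\ge\frac1{2n}\sum_i|nw_ix_i+\langle w,x\rangle| .$$
Now (4) follows from $|\langle w,x\rangle|\le|Hx|$.

**Step 2: replacing the $t$-statistic by a seminorm.** Put $\ell_0=\kappa/(8d)$. By covering $J\cap[0,1]$ with intervals of length $\ell_0$, it suffices to prove $P(\mathcal E)\le23\vartheta_K/\kappa$ for
$$\mathcal E=\{\Gamma K\text{ is regular},\ \tau\le M(\Gamma K)\le\tau+\ell_0\},\qquad0\le\tau\le1 .$$
Define
$$N(x)=\big(\langle w,x\rangle^2+\tau^2|Hx|^2\big)^{1/2},\qquad F_0=\max_{\Gamma K}N,\qquad F_1=\max_{\gamma\Gamma K}N .$$
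The variables $F_0$ and $F_1$ have the same law, and $N(x)\le\sqrt2\,|Hx|$. For a unit vector $x$ with $r=|(I-H)x|>0$,
$$N(x)^2=r^2t(x)^2+(1-r^2)\tau^2 .$$
Thus $N(x)$ lies between $|t(x)|$ and $\tau$. On $\mathcal E$ we therefore have $\tau\le F_0\le\tau+\ell_0$.

**Step 3: the effect of one reflection.** Condition on $\Gamma$ and suppose that $F_0\ge\tau$. Let $x\in\Gamma K$ attain $F_0$, and put
$$v=\frac{\langle w,x\rangle w+\tau^2Hx}{F_0},$$
with $v=w$ if $F_0=0$. Then $\langle v,x\rangle=F_0$, and $\langle v,\cdot\rangle\le N$ by the Cauchy–Schwarz inequality. Consequently
$$F_1\ge\langle v,\gamma x\rangle=F_0+D,\qquad D=-2\langle v,\omega\rangle\langle x,\omega\rangle,\qquad E[D\mid\Gamma]=-\frac{2F_0}d .$$
Since $F_0\ge\tau$, we can write $v=\lambda w+v'$ with $\lambda^2\ge1-|Hx|^2$ and $|v'|\le|Hx|$. Moreover $d\,E|\langle\omega,v'\rangle\langle\omega,x\rangle|\le|v'|$. On $\mathcal E$, the identity $D_+=(|D|+D)/2$ and (4) now give
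$$d\,E[D_+\mid\Gamma]\ge0.99\cdot\frac{15\kappa}{32}-\frac\kappa{16}-\frac{\sqrt2\,\kappa}{16}\ge\frac\kappa4 . \tag{5}$$

**Step 4: balancing gains and losses.** Let $\psi(y)=(y-\tau-\ell_0)_+$, and consider $E[\psi(F_1)-\psi(F_0)\mid\Gamma]$.

- If $F_0>\tau+\ell_0$, it is at least $E[D\mid\Gamma]=-2F_0/d$.
- On $\mathcal E$, it is at least $E[(D-\ell_0)_+\mid\Gamma]$, which is at least $\kappa/(8d)$ by (5).
- In all other cases $\psi(F_0)=0$, so it is nonnegative.

Its expectation is zero. Hence $P(\mathcal E)\le16EF_0/\kappa\le16\sqrt2\,\vartheta_K/\kappa$. ∎

**Lemma 4.** *Let $\hat q$ be the $(1-\alpha)$-quantile of $M^*=M((I-Q)g\Gamma K)$ given $\Gamma$, and let $0<\eta\le1/2$. There is a nonrandom number $q$ such that*
$$P[\Gamma K\text{ is regular},\ M(\Gamma K)\le q\le\hat q]\ge1-\alpha-\delta_K-2\eta-C\frac{nh\,\vartheta_K}{\kappa^2}\log\frac1\eta .$$

*Proof.* Let $G(\tau)=P[\Gamma K\text{ is regular},\ M(\Gamma K)\ge\tau]$. If $G(0)=1-\delta_K<\alpha+\eta$, the claim is trivial. Otherwise, by left continuity, there is a largest $q'$ with $G(q')\ge\alpha+\eta$. Let $\ell=Ch\log(1/\eta)$ be the length in Lemma 2, and put $q=q'-\ell$.

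The group elements $g$ and $g\Gamma$ are independent. By Lemma 2, applied conditionally on $g\Gamma$, the event
$$\{g\Gamma K\text{ is regular},\ M^*<M(g\Gamma K)-\ell\}$$
has probability at most $\eta^2$. By Markov's inequality, its conditional probability given $\Gamma$ is less than $\eta$, except on an event of probability at most $\eta$. Off that event,
$$P[M^*\ge q\mid\Gamma]>G(q')-\eta\ge\alpha,$$
and so $\hat q\ge q$. Finally, by the maximality of $q'$,
$$P[\Gamma K\text{ is regular},\ M(\Gamma K)>q]\le\alpha+\eta+P[\Gamma K\text{ is regular},\ q\le M(\Gamma K)\le q'].$$
Lemma 3 and $nh\ge1$ bound the last term as required. ∎

**Proof of Theorem 1.** We may assume that $B$ is nonempty. Replace the noise by $\Gamma\epsilon$, which has the same law, and condition on $\epsilon$. By (2), Lemma 4 applies with $K=K_B$ and $\hat q=\hat a_\alpha(B)/\sqrt n$. Bound $\vartheta_{K_B}$ and $\delta_{K_B}$ by their values for $K_S$, take expectations, and use (3). ∎

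**Proof of Corollary 1.** Let $B=\{s:b_1(s)=0\}$. On $B$ the reduced residuals are $(I-H_0)P_V\epsilon$, where $H_0=H-ww^T$. So (2) holds with $Q$ replaced by the projection $Q_0=gH_0g^T$. Since $|Q_0x|\le|Qx|$, Lemmas 1, 2 and 4 hold for $Q_0$ with the same proofs, and so does Theorem 1 for this $B$. A false rejection implies $\sup_B|T|>\hat a_\alpha(S)\ge\hat a_\alpha(B)$. ∎

**Proof of Proposition 1.** We may assume $\sigma\equiv1$; in (b), $\sigma$ is continuous and hence bounded away from zero. The number $m_0=\inf_sE|\epsilon_1(s)|$ is positive. In (a) it is bounded below in terms of $A$ by Hölder's inequality, and in (b) positivity follows from continuity. Since $w_i^2\le h$, we have $\sqrt{n/\bar h}\le\sum_i|w_i|\le\sqrt n$.

Put $c_0=m_0/(3\sqrt{\bar h})$. Let $C_0=2A$ in (a) and $C_0=2$ in (b). Let $\Omega$ be the event that, for all $s$,
$$\sum_i|w_i\epsilon_i(s)|\ge2c_0\sqrt n,\qquad\Big|\frac1n\sum_i\epsilon_i(s)\Big|\le c_0,\qquad|\epsilon(s)|^2\le C_0n .$$
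On $\Omega$,
$$c_0\sqrt n\le\sum_i|w_i(P_V\epsilon)_i|\le|P_V\epsilon|\le\sqrt{C_0n}.$$
Let $(z_k)$ be an orthonormal basis of the range of $H$. It has at most $\bar h$ elements, whose entries are bounded by $\sqrt{\bar h/n}$. With $\kappa=c_0/\sqrt{C_0}$ we obtain
$$\delta(\kappa)\le P(\Omega^c),\qquad\vartheta\le P(\Omega^c)+\frac1{c_0\sqrt n}\sum_kE\sup_s|\langle z_k,\epsilon(s)\rangle| . \tag{6}$$

(a) Apply Hoeffding's inequality for sub-Gaussian sums to the first two conditions defining $\Omega$. For the third, apply Markov's inequality to $\exp(|\epsilon(s)|^2/A)$. This gives $P(\Omega^c)\le CLe^{-n/C}$. Each expectation in (6) is at most $C\sqrt{\log L}$. The claim follows when $\log L\le n/(2C)$, and otherwise it holds after enlarging the constant.

(b) Let $\zeta_i$ be i.i.d. centered random elements of $C(S)$ with $E\|\zeta_1\|_\infty<\infty$, and let $c_{ni}$ be uniformly bounded constants. Then $E\|n^{-1}\sum_ic_{ni}\zeta_i\|_\infty\to0$. For $\zeta_1$ with finitely many values this is a variance computation, and the general case follows by approximation in $L^1$. Applying it to $\epsilon_i$, $|\epsilon_i|-E|\epsilon_i|$ and $\epsilon_i^2-1$ shows that both bounds in (6) tend to zero. ∎

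**Proof of Theorem 2.** We work on the invariant event that $u$ vanishes nowhere, whose probability tends to one. Put
$$K'=gK_B,\qquad M'=M(K'),\qquad M^*=M((I-Q)K').$$
By Assumption 1, $K'$ has the law of $K_B$ and is independent of $g$. Given $\epsilon$, the thresholds $\hat a$ and $a^\circ$ are quantiles of $\sqrt nM^*$ and $\sqrt nM'$. For increasing $\phi$ and $0<\eta<\alpha$, Markov's inequality gives the implication
$$P[M^*>\phi(M')]\le\eta^2\ \Longrightarrow\ P\Big[\frac{\hat a_\alpha}{\sqrt n}\le\phi\Big(\frac{a^\circ_{\alpha-\eta}}{\sqrt n}\Big)\Big]\ge1-\eta . \tag{7}$$

*Part (a).* The first claim follows from Theorem 1. Let $U$ and $U'$ be the maxima of $|Hx|$ over $K_B$ and $K'$. Both are $O_P(\vartheta)$, and so is $M'$. For $x\in K'$ we have $|Qx|=|Hg^Tx|\le U$. Hence $y=(I-Q)x$ satisfies
$$|\langle w,y\rangle|\le M'+|Qw|U,\qquad|(I-H)y|^2\ge1-U^2-(U+U')^2 .$$
Lemma 1 gives $|Qw|=O_P(n^{-1/2})$, so
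$$M^*\le M'\big(1+O_P(\vartheta^2)\big)+O_P(\vartheta n^{-1/2}). \tag{8}$$
The second claim follows from (7) with $\eta_n\to0$ slowly enough.

*A criterion for exactness.* Suppose that
$$n\vartheta\,(M^*-M')_+\to0\quad\text{in probability}. \tag{9}$$
Choose $\ell_n\ge0$ and $\eta_n\to0$ with $n\vartheta\ell_n\to0$ and $P[M^*>M'+\ell_n]\le\eta_n^2$. The quantile $q=a^\circ_{\alpha-\eta_n}/\sqrt n$ depends only on the orbit of the noise. By (7),
$$\mathcal C_\alpha(B)\le\eta_n+P[M(K_B)<q]+P[q\le M(K_B)\le q+\ell_n].$$
Replace $\epsilon$ by $\Gamma\epsilon$ and condition on $\epsilon$. The first probability is at most $1-\alpha+\eta_n$. The second tends to zero by Lemma 3 and (3). Together with (a), this shows that (9) implies $\mathcal C_\alpha(B)\to1-\alpha$.

*Part (b).* By (8), the quantity in (9) is $O_P(n\vartheta^4+\sqrt n\,\vartheta^2)=o_P(1)$.

*Part (c).* We show that $(M^*-M')_+=O_P(1/n)$, which implies (9). Condition on $g$. The law of $K'$ is then invariant under all orthogonal maps of $V$. Let $W$ be the orthogonal complement of $w$ in $\operatorname{ran}H+\operatorname{ran}Q$, so that $\dim W\le2\bar h$.

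Let $x_0$ maximize $\langle w,x\rangle$ over $K'$. It is almost surely unique, by invariance and because a support function is differentiable almost everywhere. Its law is invariant under the orthogonal maps that fix $w$. Thus $E|P_Wx_0|^2\le2\bar h/(d-1)$.

We first show that near-maximizers have almost the same projection on $W$ as $x_0$. Fix a unit vector $z\in W$ and put
$$f(\theta)=\max_{x\in K'}\langle w\cos\theta+z\sin\theta,x\rangle .$$
This is the support function of a planar convex set, so $\nu=f''+f$ is a nonnegative measure on the circle. Its law is rotation invariant, and its expected mass is $E\int f\le2\pi\vartheta$. Let
$$\nu^*(\theta)=\sup_{0<r\le1}\nu([\theta-r,\theta+r])/r .$$
The Hardy–Littlewood inequality states that $\{\nu^*>\lambda\}$ has length at most $C/\lambda$ times the mass of $\nu$. By invariance, $P[\nu^*(0)>\lambda]\le C\vartheta/\lambda$. Also $E\max_{K'}|\langle z,x\rangle|\le\vartheta$.

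Fix $\lambda=1/(128\bar h)$. With probability tending to one, $\nu^*(0)\le\lambda$ and $\max_{K'}|\langle z,x\rangle|\le2\lambda$. Then $f$ is differentiable at zero with $f'(0)=\langle z,x_0\rangle$. Solving $f''+f=\nu$ gives, for $|\theta|\le1$,
$$f(\theta)-\langle w\cos\theta+z\sin\theta,x_0\rangle=\int_0^\theta\sin(\theta-\theta')\,\nu(d\theta')\le\lambda\theta^2 .$$
For $x\in K'$, put $\Delta(x)=\langle w,x_0-x\rangle\ge0$ and $y=\langle z,x-x_0\rangle$. The last display implies $y\sin\theta\le\Delta(x)+\lambda\theta^2$. Take $\theta=y/(4\lambda)\in[-1,1]$ and use $|\sin\theta|\ge|\theta|/2$. This yields $y^2\le16\lambda\Delta(x)$. Summing over an orthonormal basis of $W$, we find that with probability tending to one,
$$|P_Wx|^2\le2|P_Wx_0|^2+\tfrac12\Delta(x)\qquad\text{for all }x\in K'. \tag{10}$$

Now let $x\in K'$. By symmetry we may assume $r=\langle w,x\rangle\ge0$. Put $\zeta=|P_Wx|$. With probability tending to one, $r^2+\zeta^2\le1/4$ for all such $x$. We have $Qw=|Qw|^2w+P_WQw$, and $(I-H)(I-Q)x$ differs from $x$ by an element of $\mathbb Rw\oplus W$. Hence
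$$|t((I-Q)x)|\le\frac{r+|Qw|\zeta}{\sqrt{1-r^2-\zeta^2}}\le\frac r{\sqrt{1-r^2}}+2\zeta^2+|Qw|^2 .$$
The function $r/\sqrt{1-r^2}$ has derivative at least one, and its value at $\langle w,x_0\rangle$ is at most $M'$. So the first term on the right is at most $M'-\Delta(x)$. By (10),
$$M^*\le M'+4|P_Wx_0|^2+|Qw|^2=M'+O_P(1/n).\qquad∎$$

**Proof of Corollary 2.** Replace the noise by $\Gamma\epsilon$ and condition on $\epsilon$. Let $q_0$ be the number given by Lemma 4 for $K_S$ and $\alpha_0$. The closed set
$$B=\{s:|b_1(s)-c|\le q_0\pi_n^{1/2}|P_V\epsilon(s)|\}$$
does not depend on $\Gamma$. If it is nonempty, apply Lemma 4 also to $K_B$ and $\alpha$. By (3), the two events hold together with at least the stated probability.

On these events $\hat\sigma>0$, $|R|\le|P_V\epsilon|\le2|R|$, and $|\hat b_1-b_1|\le q_0\pi_n^{1/2}|R|$ everywhere. Off $B$, the numbers $\hat b_1-c$ and $b_1-c$ therefore have the same strict sign, so neither inclusion fails there. On $B$,
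$$|\hat b_1-c|\le3q_0\pi_n^{1/2}|R|\le3\hat a_{\alpha_0}(S)\,\pi_n^{1/2}\hat\sigma .$$
Thus $B\subset\hat B$, and $a\ge\hat a_\alpha(B)\ge\sup_B|T|$. This gives both inclusions on $B$. ∎

**Proof of Theorem 3.** For unit vectors $x$, the value $|t(x)|$ is now an increasing function of $|\langle w,x\rangle|$. Let $p_d(r)$ be the probability that one coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $r$ in absolute value. That coordinate has density proportional to $(1-x^2)^{(d-3)/2}$. Integration by parts gives
$$p_d(r)\sim\sqrt{\frac2{\pi d}}\ \frac{(1-r^2)^{(d-1)/2}}r\qquad\text{as }dr^2\to\infty,\ r<1. \tag{11}$$
For white noise, the $u(s)$ are independent and uniform on the unit sphere of $V$.

*Part (a).* Conditionally on the data, the multiplier field is centered Gaussian with unit variances. By Šidák's (1967) inequality, its probability of lying in a centered cube is at least that for independent coordinates. Hence $\tilde a\le z$, where $(2\Phi(z)-1)^L=1-\alpha$.

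We have $z^4/(4n)\to\rho^2$. By (11),
$$P[|T(s)|>z]=p_d\big(z/\sqrt{n+z^2}\big)\sim2(1-\Phi(z))\,e^{\rho^2}.$$
Independence across locations gives $P[\max_S|T|\le z]\to(1-\alpha)^{\exp(\rho^2)}$.

*Part (b).* For $\lambda>0$, define $r_n=r_n(\lambda)$ by $Lp_d(r_n)=\lambda$. Then $1-r_n^2\to e^{-2\rho}$ and
$$P\big[\max_S|\langle w,u\rangle|\le r_n\big]\to e^{-\lambda}.$$
The vectors $v_s=R(s)/|R(s)|$ are independent and uniform on the unit sphere of $V\cap w^\perp$. Put $\theta=g^Tw$. In each scheme $\xi_n=\sqrt d\,\langle\theta,w\rangle$ is asymptotically standard normal. By (11), uniformly for bounded $\xi_n$,
$$L\,P\big[|\langle\theta,v_s\rangle|>r_n\mid g\big]=L\,p_{d-1}\Big(\frac{r_n}{\sqrt{1-\xi_n^2/d}}\Big)=\lambda e^{\rho-(e^{2\rho}-1)\xi_n^2/2}+o(1).$$
So the bootstrap probability $\hat F=P[\max_s|\langle\theta,v_s\rangle|\le r_n\mid Y]$ has mean tending to $Ee^{-\lambda\Xi}$.

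Deleting location $s$ changes $\hat F$ by at most $\psi_s=P[|\langle\theta,v_s\rangle|>r_n\mid v_s]$. Lemma 1 gives $\psi_s\le Ce^{-nr_n^2/C}$, and $LE\psi_s\le Lp_{d-1}(r_n)=O(1)$. By the Efron–Stein inequality, $\operatorname{var}\hat F\le LE\psi_s^2\to0$.

Let $0<\lambda'<\lambda_\rho<\lambda''$. With probability tending to one, the bootstrap quantile of $\max_s|\langle\theta,v_s\rangle|$ then lies between $r_n(\lambda'')$ and $r_n(\lambda')$. This proves $\mathcal C_\alpha(S)\to e^{-\lambda_\rho}$.

Since $E\Xi=1$ and $\Xi$ is not constant, Jensen's inequality gives $e^{-\lambda_\rho}<1-\alpha$. As $\rho\to\infty$, we have $\Xi\to0$ almost surely, and so $\lambda_\rho\to\infty$.

*Part (c).* Let $N=n/2$. The locations are the pairs $s=(j,v)$, where $1\le j\le\lceil e^l\rceil$ and $v\in\{0,\pm1\}^N$ has exactly $l$ nonzero entries. With independent random signs $\xi_{ij}$ and $\xi_i'$, set
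$$\epsilon_i(s)=\xi_{ij},\qquad\epsilon_{N+i}(s)=\sqrt{N/l}\ v_i\xi_i',\qquad1\le i\le N .$$
Then $|\epsilon(s)|^2=n$ and $\delta(1/2)=0$. The field $Z=n^{-1/2}\sum_i\epsilon_i$ satisfies
$$\max_S|Z|=\sqrt{l/2}+n^{-1/2}\max_j\Big|\sum_{i\le N}\xi_{ij}\Big| .$$
Hoeffding's inequality gives $\vartheta\asymp\sqrt{l/n}$, so Assumption 2 holds.

The upper $e^{-l}$-quantile of a sum of $N$ signs is of order $\sqrt{ln}$. The ratio of its point probabilities at $x+2$ and $x\ge0$ is $(N-x)/(N+x+2)\le1-x/N$. Near that quantile, a shift by $y\sqrt{n/l}$ therefore changes the tail probability by a factor of at least $e^{y/C}$, for fixed $y>0$ and large $n$. Hence $\max_S|Z|=z_n+O_P(l^{-1/2})$ for constants $z_n\asymp\sqrt l$.

Let $Z'$ be the field $Z$ computed from $g\epsilon$, and let $\bar g=n^{-1}\sum_ig_{ii}$. The bootstrap counterpart of $Z$ is
$$Z^*=\sqrt n\,\frac{\langle w,gR\rangle}{|R|}=\frac{Z'-\bar gZ}{\sqrt{1-Z^2/n}} .$$
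Choose a maximizing index $j$ for $|Z'|$ as a function of $g\epsilon$. Since $g$ is independent of $g\epsilon$, the first $N$ replicates contribute $O_P(1)$ to $Z(j,v)$.

For every support of size $l$, some $v$ with that support makes $(j,v)$ a maximizer of $|Z'|$. With probability tending to one, we can choose a support on which the signs $g_{N+i,N+i}$ are all equal and opposite to that of $\bar g$. Either common sign will do if $\bar g=0$. At this location $|Z|=\sqrt{l/2}+O_P(1)$, and $-\bar gZZ'\ge0$ with probability tending to one. Therefore, with probability tending to one,
$$\max_S|Z^*|\ge\Big(1+\frac l{5n}\Big)\max_S|Z'| .$$
The gain is of order $l^{3/2}/n$, which dominates the fluctuation $l^{-1/2}$. So $\mathcal C_\alpha(S)\to1$.

*Part (d).* Standardize the law and let $\gamma>0$ be its third moment. Then $\epsilon_i^2=1+\gamma\epsilon_i$. Put $Z=\sqrt n\langle w,u\rangle$. By Hoeffding's inequality and a union bound, the bootstrap threshold for $Z^2/2$ is at most $\log(2L/\alpha)$.

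The sample mean lives on a lattice of spacing $O(1/n)$. It takes each of its values $x$ with probability at least $(n+1)^{-1}e^{-nI(x)}$, where
$$I(x)=x^2/2-\gamma x^3/6+O(x^4)$$
is the rate function. Choose such an $x<0$ with $nI(x)=\log L-2\log n+O(1)$. With probability tending to one, some location has sample mean $x$. There,
$$\frac{Z^2}2=\frac{nx^2}{2(1+\gamma x)}=nI(x)+\big(\gamma/3+o(1)\big)\,n|x|^3 .$$
Since $n|x|^3\asymp n^{(3\beta-1)/2}$, this exceeds $\log(2L/\alpha)$ for large $n$. ∎
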